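# On the limits of joint modelling with interval-censored data from scheduled visits: sharp rates for slope, current-value and baseline effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines what a joint model for a longitudinal marker and an event time can reveal when the event is assessed only at visits fixed in advance. The marker follows a Gaussian polynomial trajectory of degree $d$ and is measured a bounded number of times with error. Its current value and current slope enter a Cox model whose baseline hazard has $s$ bounded derivatives. Every parameter is identified, even from a single visit, but the attainable rates differ greatly. The minimax rate for the slope coefficient is $(\log\log n/\log n)^{2s+2}$ for linear and quadratic trajectories, and $n^{-1/6}$ for every higher degree. Neither rate improves if the trajectories are observed without error. The baseline hazard can be recovered between visits, at the minimax rate $(\log\log n/\log n)^{s}$. The current-value coefficient is unaffected by these difficulties. One scoring step from a penalised likelihood fit gives a root-$n$, asymptotically normal estimator of it, with valid standard errors, which is efficient for linear trajectories. Finally, if visits deviate from the schedule by at most $\Delta$, the information for detecting a slope effect is $O(\Delta^2)$.

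## 1 Introduction

In many trials and surveillance programmes, disease progression is assessed only at visits fixed by the protocol, while a marker such as lesion size or prostate-specific antigen is recorded repeatedly. Two questions are commonly asked of such data. Does the level of the marker predict progression, and does its rate of change add anything once the level is known? Joint models (Tsiatis and Davidian, 2004; Rizopoulos, 2012) address both by placing the current value and slope of a latent trajectory in a Cox model. This specification is now standard (Ye et al., 2008; Oppong et al., 2026), and it has been applied to biopsy-detected progression to design surveillance schedules (Tomer et al., 2019).

The theory for interval-censored events does not cover this design. Zeng et al. (2016) prove efficiency with observed time-varying covariates, assuming that the examination times have densities. Chen et al. (2018) and Yi et al. (2020) treat latent trajectories. Webb et al. (2024) propose a penalised spline estimator and compare it with that of Chen et al. on a common grid of visits. They note that a spline describes the baseline throughout follow-up, whereas a step function describes it only at the visits. Their large sample results, however, fix the spline basis and let the number of measurements per individual diverge. This leaves open which features of such a fit are determined by the data and which by the basis.

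Here we answer that question for polynomial trajectories. Write $r_n=\log\log n/\log n$. With $s$ bounded derivatives of the baseline hazard, the rates are as follows.

| Quantity | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Slope coefficient | $r_n^{2s+2}$ | $r_n^{2s+2}$ | $n^{-1/6}$ |
| Its absolute value | $r_n^{2s+2}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| Baseline hazard, in $L^2$ ($s\ge1$) | $r_n^{s}$ | $r_n^{s}$ | $r_n^{s}$ |
| Current-value coefficient | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

The difficulty comes from the approximation $z(t)+az'(t)\approx z(t+a)$. A slope effect resembles a shift of the time axis. When everyone is seen at the same times, an unknown baseline can absorb almost all of this shift.

The closest earlier work concerns grouped durations. Prentice and Gloeckler (1978) reduce the baseline to one parameter per interval, which is exact when covariates are constant between visits. McKeague and Zhang (1996) study the bias from grouping as the intervals shrink. Brinch (2008, 2011) identifies mixed hazard models from interval-censored durations. To our knowledge, neither the confounding of slope with time nor the rates above have been described before. Our proofs use several established ideas: moment matching for lower bounds (Lepski et al., 1999; Wu and Yang, 2016), complex-valued correction of normal errors (Stefanski, 1989), moment functions that annihilate a nuisance function (Bonhomme, 2012), and one-step estimation (Bickel et al., 1993).

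Section 2 specifies the model and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Model setup

We observe $n$ independent individuals and omit the individual index. Each has baseline covariates $x$ and a latent trajectory of known degree $d\ge1$,
$$z(t)=b_0+b_1t+\dots+b_dt^d,\qquad b=(b_0,\dots,b_d)^\top\sim\mathcal N(\alpha,\Sigma).$$
Given $(x,b)$, the event time $Y$ has hazard
$$h(t\mid x,b)=h_0(t)\exp\{x^\top\beta+\gamma z(t)+\rho z'(t)\}.\tag{2.1}$$
We call $\gamma$ the current-value coefficient and $\rho$ the slope coefficient. The hazard of Webb et al. (2024) has $\rho=0$.

Visits are scheduled at $0<v_1<\dots<v_J$, with $J\ge1$. Put $v_0=0$ and $I_j=(v_{j-1},v_j]$. An individual attends until the event is detected or until a drop-out visit $R\in\{1,\dots,J\}$, whichever comes first. There is also a fixed finite list of measurement times in $[0,v_J]$. At each of these, up to and including the last attended visit, we observe $z(t)$ plus a $\mathcal N(0,\sigma^2)$ error. The observed measurements form the vector $W$, and $O$ denotes all the data on one individual.

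**Assumption 2.1.**

1. The variables $x$, $b$, $R$ and the measurement errors are mutually independent, and $Y$ depends on them only through $(x,b)$. The vector $x$ is bounded with nonsingular covariance matrix, and $P(R=J)>0$.
2. At least $d+1$ distinct measurement times lie in $[0,v_1]$. At least $d+2$ measurements are scheduled in $[0,v_{j_*}]$, where $j_*=\min(2,J)$.

For linear trajectories with $J\ge2$, one measurement at baseline and one at each visit suffice.

Let $\zeta=(\beta,\gamma,\alpha,\Sigma,\sigma^2)$. It ranges over a compact set $\mathcal Z$ with non-empty interior, on which $\Sigma$ is positive definite, $\sigma^2>0$ and $\gamma\neq0$. Fix $K>1$ and an integer $s\ge0$. We assume $|\rho|\le K$ and that $h_0$ belongs to
$$\mathcal H_s=\{h\in W^{s,\infty}[0,v_J]:\ h\ge 1/K,\ \|h^{(i)}\|_\infty\le K\text{ for }0\le i\le s\}.$$
These restrictions define the parameter space. The laws of $x$ and $R$ are fixed, and the estimators do not use them.

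## 3 Penalised likelihood estimation

### 3.1 Likelihood and initial estimator

Write $u=(b_1,\dots,b_d)^\top$. The hazard accumulated over $I_j$ is $H_j=e^{x^\top\beta+\gamma b_0}M_j(u)$, where
$$M_j(u)=\int_{I_j}h_0(t)\exp\Big\{\sum_{l=1}^d u_l(\gamma t^l+\rho\, l\,t^{l-1})\Big\}dt.\tag{3.1}$$
Let $S_j=\exp(-H_1-\dots-H_j)$ and $S_0=1$. Set $\pi=S_{j-1}-S_j$ if the event is detected at $v_j$, and $\pi=S_j$ if the individual is right-censored there. Up to a term free of the parameters, the log-likelihood of one individual is
$$\ell_\eta(O)=\log\int \pi(b,x)\,p_{\sigma^2}(W\mid b)\,p_{\alpha,\Sigma}(b)\,db .$$
It depends on the parameters only through $\eta=(\zeta,M_1,\dots,M_J)$. Unlike Webb et al. (2024), we integrate out the random effects.

Let $(\tilde\zeta,\tilde\rho,\tilde h)$ be any measurable point of the parameter space at which the total log-likelihood is within $\log n$ of its supremum. Let $\tilde\eta$ be the corresponding value of $\eta$. For $s\ge2$ and large $n$, this includes the maximiser penalised by a bounded multiple of $\int (h'')^2$.

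### 3.2 One-step correction

Let $k_n=\lceil 3/r_n\rceil$. We perturb $\zeta$ freely, and each $M_j$ by a polynomial in $u$ of degree at most $k_n$. Let $\mathbf s_\eta(O)$ be the vector of derivatives of $\ell_\eta$ in these directions, taken under the integral sign. With $\mathbb P_n$ denoting the sample average, define
$$\hat\eta=\tilde\eta+\hat{\mathcal I}^{-1}\mathbb P_n\mathbf s_{\tilde\eta},\qquad \hat{\mathcal I}=\mathbb P_n\mathbf s_{\tilde\eta}\mathbf s_{\tilde\eta}^\top .\tag{3.2}$$
If $\hat{\mathcal I}$ is singular, put $\hat\eta=\tilde\eta$. The components of $\hat\eta$ are denoted by $\hat\zeta$ and $\hat M_j$.

### 3.3 Estimation of the slope coefficient

For $d\le2$ we use $\tilde\rho$. Curved trajectories provide further information. Let $\partial_l=\partial/\partial u_l$ and
$$\mathcal D_{2,\gamma}=\partial_1^2-\gamma\partial_2,\qquad \mathcal D_{3,\gamma}=\partial_1^3-\tfrac32\gamma\,\partial_1\partial_2+\tfrac12\gamma^2\partial_3 .$$
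Differentiating (3.1), all terms in $t$ cancel, and we obtain
$$\mathcal D_{q,\gamma}M_1=\rho^qM_1\qquad(q\in\{2,3\},\ q\le d),\tag{3.3}$$
whatever the baseline hazard.

We average this identity against a weight. Let $G$ be the $\mathcal N(0,\tau^2)$ density with $\tau^2=\gamma^2\operatorname{Var}(b_0\mid u)$, and let $p_u$ be the density of $u$. Put
$$y(u)=\gamma E(b_0\mid u)+\log M_1(u),\qquad \omega(u)=G(y(u))\,p_u(u)/M_1(u).$$
With $\tilde\omega$ denoting this function evaluated at $\tilde\eta$, estimate $\rho^q$ by
$$\hat\theta_q=\int\tilde\omega\,\mathcal D_{q,\hat\gamma}\hat M_1\,du\Big/\int\tilde\omega\,\hat M_1\,du.\tag{3.4}$$

## 4 Large sample results

We call $\delta_n$ the *minimax rate* for a quantity if two conditions hold. First, some estimator has error $O_P(\delta_n)$ uniformly over the parameter space. Second, there is $c>0$ such that, for all large $n$, every estimator has error at least $c\delta_n$ with probability at least $1/4$ at some parameter value. Assumption 2.1 is in force in the three theorems.

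**Theorem 4.1 (slope).**

1. The minimax rate for $\rho$ is $r_n^{2s+2}$ if $d\le2$, attained by $\tilde\rho$. It is $n^{-1/6}$ if $d\ge3$, attained by the real cube root of $\hat\theta_3$.
2. The minimax rate for $|\rho|$ is $r_n^{2s+2}$ if $d=1$, attained by $|\tilde\rho|$. It is $n^{-1/4}$ if $d\ge2$, attained by $\max(\hat\theta_2,0)^{1/2}$.

The lower bounds remain valid if $\zeta$ is known and every trajectory is observed without error.

**Remark 4.1.** The lower bounds in part 2 compare $\rho=0$ with a non-zero value, so these rates are also the detection thresholds for a slope effect. For $d\ge2$, the lower bounds in part 1 compare $\rho$ with $-\rho$. In the quadratic case, therefore, there are effects that can be detected easily but whose sign cannot be determined. For $d\ge2$ the hardest cases have $\rho$ near zero. For $d=1$ the same construction works around every interior value of $\rho$.

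**Theorem 4.2 (baseline hazard).** The parameter $(\zeta,\rho,h_0)$ is identified for every $J\ge1$ and $s\ge0$. If $s\ge1$, the minimax rate for $h_0$ in $L^2[0,v_J]$ is $r_n^s$, attained by $\tilde h$.

**Remark 4.2.** The identification argument also shows that no baseline with mass only at the visit times reproduces the law of the data. Under a fixed schedule, step-function estimators of that form fit a misspecified model however large $n$ is.

**Theorem 4.3 (current value and other coefficients).** Uniformly over the parameter space, $\hat\zeta-\zeta=O_P(n^{-1/2})$. At each parameter value,
$$\sqrt n(\hat\zeta-\zeta)\xrightarrow{d}\mathcal N(0,\mathcal J^{-1})$$
for a positive definite $\mathcal J$, and the $\zeta$-block of $\hat{\mathcal I}^{-1}$ converges in probability to $\mathcal J^{-1}$. Suppose that $d=1$ and that the constraints defining the parameter space hold strictly. Then $\hat\zeta$ is semiparametrically efficient, and the efficiency bound is the same whether or not $\rho$ is known.

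Visits rarely occur exactly on schedule, and trajectories are often modelled by splines. The last result allows for both.

**Proposition 4.1 (visit windows).** Let $z(t)=\xi(t)^\top b$ for any continuously differentiable basis $\xi$. Suppose that visit $j$ occurs at an observed time $V_j$, where the visit times are independent of all other variables and $|V_j-v_j|\le\Delta<\min_j|I_j|/8$. Let $h_0$ be smooth and positive but otherwise unrestricted, and let $\gamma\ne0$. At $\rho=0$, the efficient information for $\rho$ is at most $C\Delta^2$, with $C$ independent of $\Delta$. This holds even if $\zeta$ is known and $b$ is observed.

## 5 Discussion and concluding remarks

A longitudinal marker makes the hazard between scheduled visits identifiable, because different trajectories weight the same interval differently. This information accumulates logarithmically. It is nevertheless enough for standard inference on the current-value effect, without bootstrapping and with a bounded number of measurements per individual.

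Slope effects behave differently. A fit with a fixed spline basis can report a standard error of order $n^{-1/2}$ for $\rho$. By Theorem 4.1, intervals of that length cannot be uniformly valid over any class $\mathcal H_s$, and measuring the marker more often does not help. By Proposition 4.1, a regular estimator at $\rho=0$ has asymptotic standard error at least of order $1/(\Delta\sqrt n)$. A study aimed at slope effects therefore needs variation in its assessment times.

The results have limitations. The sharp rates assume Gaussian polynomial trajectories that the event does not alter before it is detected. The initial estimator uses $s$ and $K$. Efficiency is proved only for $d=1$, and Proposition 4.1 bounds the information only from above. We have not evaluated the constants or studied finite-sample performance.

# Supplementary Material

## A Notation and Lemmas

Constants $c,C>0$ may change from line to line. They do not depend on $n$, on polynomial degrees $k$, or on the parameter value. We write $X_n=O^*(a_n)$ if, for every $\delta>0$, $P(|X_n|>a_nn^\delta)\to0$ uniformly over the parameter space. For every fixed $C$ and large $n$,
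$$C^{k_n}=n^{o(1)},\qquad C^{k_n}/\sqrt{k_n!}\le n^{-1}.\tag{A.1}$$

Let $\mathcal M$ consist of all $(M_1,\dots,M_J)$ with $M_j(u)=\int e^{\lambda^\top u}\nu_j(d\lambda)$. Here $\nu_j$ is a positive measure on $\{|\lambda|\le K_1\}$ with mass in $[1/K_1,K_1]$. We choose $K_1$ so that $\mathcal M$ contains all the functions (3.1).

For a small fixed $\varepsilon>0$, define
$$\|g\|=\sup_{u\in\mathbb R^d}|g(u)|e^{-\varepsilon|u|^2}.$$
A direction is a pair $w=(w_\zeta,g)$ with $g=(g_1,\dots,g_J)$, and $\|w\|=|w_\zeta|+\sum_j\|g_j\|$. The set $\mathcal M$ is convex. It is compact in this norm by weak compactness of the measures $\nu_j$.

We write $\dot\ell_\eta[w]$ for the score in direction $w$, $\|\cdot\|_2$ for the $L^2(P_\eta)$ norm, and $d_H$ for the $L^2$ distance between root densities. For a polynomial $g=\sum_{\mathbf m} g_{\mathbf m}u^{\mathbf m}$, put $|g|_*=\max_{\mathbf m}|g_{\mathbf m}|\sqrt{\mathbf m!}$.

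We use the following classical facts (DeVore and Lorentz, 1993). For a polynomial $p$ of degree at most $k$ on a fixed interval $I$,
$$\|p'\|_\infty\le Ck^2\|p\|_\infty,\qquad \|p\|_\infty\le Ck^2\|p\|_{L^1},\qquad \|p\|_\infty\le Ck\|p\|_{L^2}.$$
Its coefficients are at most $C^k\|p\|_\infty$. Enlarging $I$ by $O(k^{-2})$ increases $\|p\|_\infty$ by at most a constant factor. A function with bounded $s$th derivative is within $Ck^{-s}$ of a polynomial of degree $k$.

**Lemma A.1.**

(a) Fix $c>0$. For polynomials $g$ of degree at most $k$, $k\ge1$,
$$\sup_{u\in\mathbb C^d}|g(u)|e^{-c|u|^2}\le C^k|g|_*,\qquad |g|_*^2\le C^k\int_{\mathbb R^d} g^2e^{-c|u|^2}du.$$
In particular, $|g|_*$ and $\|g\|$ agree up to a factor $C^k$.

(b) Let $g(u)=\int e^{\lambda^\top u}\nu(d\lambda)$, where the signed measure $\nu$ has support and total variation bounded by fixed constants. The remainder after its Taylor polynomial of degree $k\ge3$ has norm at most $C^k/\sqrt{k!}$. So do the partial derivatives of this remainder up to order three.

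**Lemma A.2.** If $\varepsilon$ is small enough, there is a function $F(O)$ with $\sup_\eta E_\eta F^8<\infty$ such that the directional derivatives of orders $m=1,2,3$ satisfy
$$|\ell^{(m)}_\eta[w_1,\dots,w_m]|\le F\prod_i\|w_i\|$$
throughout the convex hull of $\mathcal Z\times\mathcal M$. Consequently,
$$d_H(\eta,\eta')\le C\|\eta'-\eta\|,\qquad d_H(\eta,\eta')\ge\tfrac12\|\dot\ell_\eta[\eta'-\eta]\|_2-C\|\eta'-\eta\|^2.\tag{A.2}$$
The same bounds hold when $b$ is also observed.

**Lemma A.3.** Let $\eta\in\mathcal Z\times\mathcal M$, and let $w=(w_\zeta,g)$, where the $g_j$ are polynomials of degree at most $k$. Then

(a) $|w_\zeta|\le C\|\dot\ell_\eta[w]\|_2$;

(b) $\|w\|\le C^k\|\dot\ell_\eta[w]\|_2$;

(c) $\big|\int\omega\,\partial^{\mathbf m}g_1\,du\big|\le C\|\dot\ell_\eta[w]\|_2$ for $|\mathbf m|\le3$.

**Lemma A.4.** The law of $O$ determines $\eta\in\mathcal Z\times\mathcal M$, and $\|\tilde\eta-\eta\|=O^*(n^{-1/2})$.

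**Lemma A.5.** Let $\nu$ be a signed measure supported within $k^{-2}$ of a fixed compact interval $I$. There is $\psi\in W^{s,\infty}(\mathbb R)$, supported in $I$, such that $\int p\psi=\int p\,d\nu$ for all polynomials $p$ of degree at most $k$, and
$$\max_{i\le s}\|\psi^{(i)}\|_\infty\le Ck^{2s+2}\|\nu\|_{TV}.$$

## B Proofs

### Proof of Lemma A.1

The first inequality follows from $|u^{\mathbf m}|e^{-c|u|^2}\le C^{|\mathbf m|}\sqrt{\mathbf m!}$.

For the second, rescale to the standard normal weight and expand $g$ in orthonormal Hermite polynomials. There are at most $(k+1)^d$ coefficients, each bounded by the $L^2$ norm of $g$. In one variable, take the coefficient of $u^l$ in the orthonormal polynomial of degree $m=l+2i$. Its modulus, multiplied by $\sqrt{l!}$, equals
$$\frac{(m!/l!)^{1/2}}{2^i\,i!}\le\binom ml^{1/2}\le2^{m/2}.$$
Taking products over coordinates proves (a).

In (b), the term of degree $m$ is bounded by $C^{m+1}|u|^m/m!$ and so has norm at most $C^m/\sqrt{m!}$. Sum over $m>k$. The derivatives of $g$ are transforms of the same kind. ∎

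### Proof of Lemma A.2

We have $e^{-C(1+|b|)}\le H_j\le e^{C(1+|b|)}$. The $m$th derivative of $\log(1-e^{-H})$ is bounded by $CH^{-m}$. Hence each derivative of order at most three of the complete-data log-density is bounded by
$$C(1+|W|)^2e^{4\varepsilon|b|^2}\prod_i\|w_i\|.$$
This gives the envelope when $b$ is observed.

Derivatives of $\ell_\eta$ are sums of products of conditional expectations, given $O$, of products of complete-data derivatives. They are therefore bounded by
$$C(1+|W|)^6\,E_\eta(e^{12\varepsilon|b|^2}\mid O)\prod_i\|w_i\|.$$
Restricting the likelihood integral to $|b|\le1$ bounds it below by $ce^{-C|W|^2}$. Its integrand is at most $Ce^{-2c_0|b|^2}$, where $c_0>0$ does not depend on $\varepsilon$. Thus $E_\eta(e^{c_0|b|^2}\mid O)\le Ce^{C|W|^2}$. By Jensen's inequality, we may take
$$F=C(1+|W|)^6e^{12C\varepsilon|W|^2/c_0},$$
where the constant in the exponent is free of $\varepsilon$. Since $W$ is a subvector of a normal vector with bounded parameters, $F$ has the required moments for small $\varepsilon$.

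Along the segment from $\eta$ to $\eta'$, the first two derivatives of $\sqrt p$ are $\frac12\dot\ell\sqrt p$ and $(\frac12\ddot\ell+\frac14\dot\ell^2)\sqrt p$. Taylor's formula in $L^2$ gives (A.2). ∎

### Proof of Lemma A.3

For any square-integrable statistic $T$, Cauchy–Schwarz gives $|E(T\dot\ell[w])|\le\|T\|_2\|\dot\ell[w]\|_2$. We choose statistics that isolate the components of $w$ in turn. Once a component of $w_\zeta$ has been bounded, it can be subtracted from $w$. By Lemma A.2, this increases $\|\dot\ell[w]\|_2$ by at most a constant factor.

*Step 1: longitudinal parameters.* By Assumption 2.1, some unit contrast $Z_*$ of the measurements in $[0,v_{j_*}]$ annihilates all polynomials of degree at most $d$. It is $\mathcal N(0,\sigma^2)$ and independent of the event that visit $j_*$ is attended. That event has probability at least $c$. Taking $T$ to be its indicator times $Z_*^2-\sigma^2$ bounds the $\sigma^2$ component of $w$.

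Let $\hat b$ be the least squares estimate of $b$ from the measurements in $[0,v_1]$, which are always observed. Then $\hat b-b\sim\mathcal N(0,V)$, where $V$ is $\sigma^2$ times a known positive definite matrix. Taking $T$ to be the entries of $\hat b$ and $\hat b\hat b^\top$ bounds the $\alpha$ and $\Sigma$ components. We now assume that these three components vanish.

*Step 2: a family of statistics.* Let $A(b,x)$ be entire in $b$, real for real $b$, and bounded by $Le^{\varepsilon|b|^2}$ on $\mathbb C^{d+1}$. Put
$$T_A=E\{A(\hat b+iZ,x)\mid\hat b,x\},$$
with $Z\sim\mathcal N(0,V)$ independent of the data. For small $\varepsilon$, $\|T_A\|_2\le CL$. The law of $\hat b-b+iZ$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives $E(T_A\mid b,x)=A(b,x)$.

Let $D_j=1\{Y>v_j,R\ge j\}$, and let $\dot S_j$ be the derivative of $S_j(b,x)$ along $w$. Given $(b,x)$, the variables $D_j$ and $\hat b$ are independent. Hence $E(D_jT_A\dot\ell[w])=P(R\ge j)E(A\dot S_j)$, and
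$$|E(A\dot S_j)|\le CL\,\|\dot\ell[w]\|_2.\tag{B.1}$$

*Step 3: inverting a Gumbel convolution.* Put $r=\gamma\{b_0-E(b_0\mid u)\}$. It has density $G$ and is independent of $(u,x)$. With $y=y(u)$, we have $U:=\log H_1=r+y+x^\top\beta$. Let $f(U)=\exp(U-e^U)$. Then
$$\dot S_1=-f(U)\{w_\gamma b_0+w_\beta^\top x+g_1(u)/M_1(u)\}.$$
The Fourier transforms of $f(U)$ and $Uf(U)$ are $\Gamma(1+it)$ and $\Gamma'(1+it)$. For real $a$, define
$$A_a(r)=\frac1{2\pi G(r)}\int\frac{e^{it(r-a)-\tau^2t^2/2}}{\Gamma(1+it)}\,dt .$$
Shifting the contour by $i(r-a)/\tau^2$ gives, with $Z_0$ standard normal,
$$A_a(r)=e^{ar/\tau^2-a^2/(2\tau^2)}\,E\big[1/\Gamma\{1-(r-a)/\tau^2+iZ_0/\tau\}\big].$$
Since $1/\Gamma$ is entire of order one, $A_a(r)$ is entire in $(a,r)$. For bounded $a$, it and its $a$-derivatives of fixed order are bounded by $Ce^{C|r|^{3/2}}$. Their products with functions of exponential type are therefore admissible in (B.1).

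Write $B_a=A_{a-x^\top\beta}(r)$. Fubini's theorem gives
$$E\{B_af(U)\mid u,x\}=G(y+a),\qquad E\{B_aUf(U)\mid u,x\}=\Psi(y+a),\tag{B.2}$$
where
$$\Psi(y)=\frac1{2\pi}\int e^{-ity-\tau^2t^2/2}\,\frac{\Gamma'}{\Gamma}(1+it)\,dt.$$

*Step 4: the coefficients $\gamma$ and $\beta$.* Take $A=B_{-\tau^2}-e^{y-\tau^2/2}B_0$. This is admissible because $e^y=M_1(u)e^{\gamma E(b_0\mid u)}$ is entire of exponential type. Since $G(y-\tau^2)=e^{y-\tau^2/2}G(y)$, equation (B.2) gives $E\{Af(U)\mid u,x\}=0$.

Next, move the contour defining $\Psi$ so that $it$ is replaced by $1+it$. No pole is crossed, and
$$e^{y-\tau^2/2}\Psi(y)=\frac1{2\pi}\int e^{-it(y-\tau^2)-\tau^2t^2/2}\,\frac{\Gamma'}{\Gamma}(2+it)\,dt.$$
We have $\frac{\Gamma'}{\Gamma}(2+it)-\frac{\Gamma'}{\Gamma}(1+it)=(1+it)^{-1}=\int_0^\infty e^{-q-itq}dq$. It follows that
$$E\{AUf(U)\mid u,x\}=-N(y),\qquad N(y)=\int_0^\infty e^{-q}G(y-\tau^2+q)\,dq>0.$$
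As $\gamma b_0-U$ is a function of $(u,x)$, we obtain $E(A\dot S_1)=(w_\gamma/\gamma)EN(y)$. The function $y(u)$ is uniformly bounded on $|u|\le1$, so $EN(y)\ge c$. Thus (B.1) bounds $w_\gamma$.

After removing $w_\gamma$, take $A=(x-Ex)B_0$, one coordinate at a time. By (B.2) and the independence of $x$ and $u$,
$$E(A\dot S_1)=-\operatorname{Var}(x)\,w_\beta\,EG(y).$$
This proves (a). We now assume $w_\zeta=0$.

*Step 5: proof of (b).* Take $A=\bar g_j:=g_1+\dots+g_j$, for which $L\le C^k|\bar g_j|_*$ by Lemma A.1. We have $\dot S_j=-S_je^{x^\top\beta+\gamma b_0}\bar g_j$. All the $H_l$ are bounded on the set $-K_1|u|-1\le\gamma b_0\le-K_1|u|$. Integrating over this set shows that $E(S_je^{x^\top\beta+\gamma b_0}\mid u)\ge ce^{-C|u|^2}$. Hence (B.1) gives
$$\int\bar g_j^2e^{-C|u|^2}du\le C^k|\bar g_j|_*\,\|\dot\ell[w]\|_2,$$
and (b) follows from Lemma A.1(a).

*Step 6: proof of (c).* Let $Q(u)$ be entire of exponential type, and take $A=Q\,\partial_a^iB_a$. By (B.1) and (B.2),
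$$\Big|\int Q\,G^{(i)}(y+a)\,\frac{p_u}{M_1}\,g_1\,du\Big|\le C\|\dot\ell[w]\|_2.\tag{B.3}$$
Each $\partial_ly$ is a constant plus $\partial_lM_1/M_1$. Hence $\partial^{\mathbf m}\omega$ is a finite sum of terms $Q\,G^{(i)}(y)M_1^{-m}p_u/M_1$ with $i,m\le3$, where the $Q$ satisfy uniform exponential bounds.

Now $M_1^{-m}=e^{-my}e^{m\gamma E(b_0\mid u)}$. Also, $e^{-my}G^{(i)}(y)$ is a linear combination of the functions $G^{(i')}(y+m\tau^2)$ with $i'\le i$. Integration by parts therefore reduces (c) to (B.3). ∎

### Proof of Lemma A.4

*Identification.* The laws of $Z_*$ and $\hat b$ determine $\sigma^2$, $\alpha$ and $\Sigma$. Given $x$, the sub-density of $\hat b$ on $\{D_j=1\}$ is $P(R\ge j)$ times the convolution of $S_jp_{\alpha,\Sigma}$ with the $\mathcal N(0,V)$ density. Fourier inversion determines each $S_j$, and hence
$$\log H_j=x^\top\beta+\gamma b_0+\log M_j(u).$$
This determines $\beta$, $\gamma$ and $M_j$.

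*Stability.* Let $\delta=\|\eta'-\eta\|$ be small. By Lemma A.1(b), we can truncate the Taylor series of $M'-M$ with error at most $\delta^2$ at a degree
$$k=O\{\log(1/\delta)/\log\log(1/\delta)\}.$$
Then $C^k=\delta^{-o(1)}$. Lemmas A.2 and A.3(b) give
$$d_H(\eta,\eta')\ge C^{-k}(\delta-\delta^2)-C\delta^2\ge\delta^{1+o(1)}\tag{B.4}$$
uniformly as $\delta\to0$. When $\delta$ is bounded away from zero, so is $d_H$, by compactness and identification.

*Rate.* By Lemma A.1, $\mathcal Z\times\mathcal M$ has an $n^{-2}$-net whose log-cardinality is $O(\log^{d+1}n)$. Let $\eta^\circ$ be a net point nearest to $\tilde\eta$. By Lemma A.2, with probability tending to one uniformly, the total log-likelihood at $\eta^\circ$ is at least its value at the truth minus $2\log n$.

For a fixed net point $\eta'$, apply Markov's inequality to the square root of the likelihood ratio. The probability that $\eta'$ has this property is at most $n\exp\{-nd_H^2(\eta,\eta')/2\}$. A union bound gives $d_H^2(\eta,\eta^\circ)\le C\log^{d+1}n/n$ with probability tending to one. Now apply (B.4). ∎

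### Proof of Lemma A.5

For polynomials $P$ of degree at most $k+s$, the classical inequalities give
$$\Big|\int P^{(s)}d\nu\Big|\le Ck^{2s+2}\|\nu\|_{TV}\int_I|P|.$$
By the Hahn–Banach theorem, there is $\chi\in L^\infty(I)$ with $\|\chi\|_\infty\le Ck^{2s+2}\|\nu\|_{TV}$ and $\int\chi P=\int P^{(s)}d\nu$ for all such $P$.

The function $\chi$ is orthogonal to polynomials of degree below $s$. Its $s$-fold integral from the left end of $I$ therefore vanishes at both ends, together with its first $s-1$ derivatives. Let $\psi$ be $(-1)^s$ times this integral, extended by zero. Integration by parts gives $\int\psi P^{(s)}=\int\chi P$. ∎

### Proof of Theorem 4.3

The step (3.2) does not depend on the choice of basis. Use the coordinate directions for $\zeta$ and the monomials $u^{\mathbf m}/\sqrt{\mathbf m!}$. There are $n^{o(1)}$ of these directions. By Lemma A.1 and (A.1), the Euclidean norm of a coefficient vector and the norm of its direction agree up to a factor $n^{o(1)}$. By Lemmas A.2 and A.3(b), the matrix $\mathcal I_n=E\mathbf s_\eta\mathbf s_\eta^\top$ and its inverse both have norm $n^{o(1)}$.

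Write $\tilde\eta-\eta=\tilde w+\mathrm{rem}$, where $\tilde w$ retains the $\zeta$ component and the Taylor terms of degree at most $k_n$. Then $\|\mathrm{rem}\|\le C/n$ and $|\tilde w|=O^*(n^{-1/2})$.

The outcome probabilities sum to one identically in $H_1,\dots,H_J$, so $E\ddot\ell[w,w']=-E\dot\ell[w]\dot\ell[w']$. Taylor's formula, Lemma A.2 and Chebyshev's inequality for each entry now give
$$\mathbb P_n\mathbf s_{\tilde\eta}=\mathbb P_n\mathbf s_\eta-\mathcal I_n\tilde w+O^*(n^{-1}),\qquad\hat{\mathcal I}=\mathcal I_n+O^*(n^{-1/2}).$$
Also $\mathbb P_n\mathbf s_\eta=O^*(n^{-1/2})$. Hence $\hat\eta-\eta=\hat w+\mathrm{rem}$, where
$$\hat w=\mathcal I_n^{-1}\mathbb P_n\mathbf s_\eta+O^*(n^{-1}).\tag{B.5}$$

Suppose that a linear functional satisfies $|L(w)|\le C\|\dot\ell[w]\|_2$. Applied to the leading term of (B.5), it has mean zero and variance at most $C^2/n$. Thus
$$L(\hat w)=O_P(n^{-1/2})\quad\text{uniformly}.\tag{B.6}$$
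By Lemma A.3(a), this applies to each coordinate of $\zeta$.

Fix $\eta$. Let $\ell^*_k$ be the residual of the $\zeta$-score after projection on the scores of polynomial directions of degree at most $k$. Put $\mathcal J_k=E\ell_k^*\ell_k^{*\top}$. By block inversion, the $\zeta$ component of $\mathcal I_n^{-1}\mathbf s_\eta$ is $\mathcal J_{k_n}^{-1}\ell^*_{k_n}$, and the $\zeta$-block of $\mathcal I_n^{-1}$ is $\mathcal J_{k_n}^{-1}$.

The spaces projected on increase with $k$. So $\ell_k^*$ converges in $L^2$ to the residual $\ell^*$ from their closed union $\mathcal T$. By Lemma A.3(a), $\mathcal J=E\ell^*\ell^{*\top}$ is positive definite. Therefore
$$\sqrt n(\hat\zeta-\zeta)=\mathcal J^{-1}\sqrt n\,\mathbb P_n\ell^*+o_P(1),$$
and the variance estimator is consistent.

Now let $d=1$. Perturbing $h_0$ by a smooth $\psi$ supported inside $I_j$ gives the direction $g_j(u)=\int\psi(t)e^{u(\gamma t+\rho)}dt$. Suppose that $T$ is orthogonal to all these scores. Consider the entire function $\lambda\mapsto E(T\dot\ell[e^{\lambda u}])$, with the direction placed in coordinate $j$. It vanishes on an interval, so its Taylor coefficients vanish. Hence $T\perp\mathcal T$.

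Conversely, Lemmas A.1(b) and A.2 show that $\mathcal T$ contains every baseline score. It also contains the $\rho$-score, and the difference between the $\gamma$-scores at fixed $h_0$ and at fixed $M$. Thus $\mathcal T$ is the nuisance tangent space whether or not $\rho$ is known, and $\ell^*$ is the efficient score. ∎

### Proof of Theorem 4.1

*Lower bounds.* Fix $\zeta$, put $k=dk_n$, and let $c_a(t)=(t^l+a\,l\,t^{l-1})_{l=1}^d$. Take a small $a>0$ and $a'\in\{0,-a\}$, and put $\delta=a-a'$. Taylor's formula gives, uniformly in $t\in[0,v_J]$,
$$c_{a'}(t+\delta)-c_a(t)=\tfrac12(a^2-a'^2)\,c_0''(t)+O(a^3).\tag{B.7}$$
The remainder is zero if $d\le2$, and $c_0''=0$ if $d=1$.

The first hypothesis is $\rho=\gamma a$ and $h_0\equiv1$. To construct the second, let $\nu_j$ be Lebesgue measure on $I_j+\delta$ minus Lebesgue measure on $I_j$. Its total variation is at most $4a$. Let $\psi_j$ be the function given by Lemma A.5 for $\nu_j$ on the closure of $I_j$. The second hypothesis is
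$$\rho'=\gamma a',\qquad h_0'=1+\sum_j\psi_j .$$
If $a\le ck^{-2s-2}$ with $c$ small, the lemma applies and $h_0'\in\mathcal H_s$.

Let $M_j$ and $M_j'$ be the functions (3.1) under the two hypotheses, and define
$$M_j''(u)=\int_{I_j+\delta}e^{\gamma u^\top c_{a'}(t)}dt.$$
Taylor coefficients of degree at most $k_n$ in $u$ are integrals of polynomials in $t$ of degree at most $k$. They therefore agree for $M_j'$ and $M_j''$. By Lemma A.1(b) and (A.1), $\|M_j'-M_j''\|\le1/n$.

A change of variable bounds $\|M_j''-M_j\|$ by $C$ times the supremum of (B.7). With (A.2), this gives the following bounds on the Hellinger distance between the hypotheses.

| Degree | $a'$ | $a$ | Bound on $d_H$ |
|---|---|---|---|
| $d=1$ | $0$ | $ck^{-2s-2}$ | $C/n$ |
| $d=2$ | $-a$ | $ck^{-2s-2}$ | $C/n$ |
| $d\ge2$ | $0$ | $cn^{-1/4}$ | $Cc^2n^{-1/2}+C/n$ |
| $d\ge3$ | $-a$ | $cn^{-1/6}$ | $Cc^3n^{-1/2}+C/n$ |

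The total variation distance between the laws of the samples is at most $\sqrt n\,d_H$. This is below $1/2$ for small $c$ and large $n$. The two-point testing bound now gives all the lower bounds, including when $b$ is observed.

*Logarithmic upper bound.* This part holds for every $d\ge1$. Put $a=\rho/\gamma$, $\tilde a=\tilde\rho/\tilde\gamma$ and $m_n=\lfloor1/(2r_n)\rfloor$.

The coefficient of $u_1^l$ in $M_j$ is $\int_{I_j}(\gamma t+\rho)^lh_0(t)\,dt/l!$. By Lemmas A.1 and A.4, this integral and its estimate differ by $\sqrt{l!}\,O^*(n^{-1/2})$, uniformly in $l\le m_n$. For these $l$ we have $\sqrt{l!}\le n^{1/4}$.

Divide by $\gamma^l$, and replace $(\tilde\gamma t+\tilde\rho)/\gamma$ by $t+\tilde a$. The replacement costs at most $C^l|\tilde\gamma-\gamma|$. Hence, with probability tending to one uniformly,
$$\Big|\int_{I_j}p(t+a)h_0(t)\,dt-\int_{I_j}p(t+\tilde a)\tilde h(t)\,dt\Big|\le n^{-1/5}\tag{B.8}$$
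for all polynomials $p$ of degree at most $m_n$ with coefficients bounded by $C^{m_n}$.

The function $M_1(u_1,0,\dots,0)$ is the Laplace transform of a measure with support $\gamma[0,v_1]+\rho$. So $(\gamma,M_1)$ determines $\rho$. The parameter space is compact when $\mathcal H_s$ has the weak-* topology, and $\eta$ is a continuous function on it. Consequently $\tilde a-a\to0$ in probability, uniformly.

We may therefore assume $|\tilde a-a|\le v_1/2$. By symmetry, assume also $a\le\tilde a$. Map the overlap of $I_1+a$ and $I_1+\tilde a$ affinely onto $[0,1]$. In the new coordinate, the difference of the two densities in (B.8) is a function $\phi$ supported on $[-\delta,1+\delta]$, where $\delta\asymp|\tilde a-a|$. It satisfies
$$\phi\ge c\ \text{ on }(-\delta,0),\qquad\|\phi\|_{W^{s,\infty}[0,1]}\le C,\qquad\phi\le0\ \text{ on }(1,1+\delta).$$

Put $l=\lfloor m_n/(s+2)\rfloor$. Define the polynomial $F_l$ of degree $l-1$ by
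$$F_l(\sin^2\varphi)=\Big(\frac{\sin l\varphi}{l\sin\varphi}\Big)^2 .$$
All its roots lie in $(0,1]$, and $F_l(0)=1$. On $[0,1]$ we have $0\le F_l(t)\le\min\{1,(l^2t)^{-1}\}$. Let
$$P(t)=t^s(1-t)^{s'}F_l(t)^{s+2}/s!,\qquad p=P^{(s)},$$
where $s'\in\{s+1,s+2\}$ is chosen so that $p$ has odd degree. Then $\deg p\le m_n$ and $p(0)=1$.

By Rolle's theorem, all the roots of $p$ lie in $[0,1]$. Hence $p\ge1$ on $(-\infty,0]$ and $p\le0$ on $[1,\infty)$. Integrating by parts $s$ times produces no boundary terms, and gives
$$\Big|\int_0^1\phi p\Big|\le C\int_0^1|P|\le Cl^{-2s-2}.$$
Thus $\int\phi p\ge c\delta-Cl^{-2s-2}$. Since $|P|\le1$ on $[0,1]$, the coefficients of $p$ are at most $C^{m_n}$, and (B.8) applies. We conclude that
$$|\tilde a-a|\le Cr_n^{2s+2}\tag{B.9}$$
with probability tending to one uniformly. As $\tilde\gamma-\gamma=O^*(n^{-1/2})$, a bound of the same order holds for $|\tilde\rho-\rho|$.

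*Polynomial upper bounds.* By (3.3) and (3.4),
$$\hat\theta_q-\rho^q=\int\tilde\omega Q_n\Big/\int\tilde\omega\hat M_1,$$
where
$$Q_n=(\mathcal D_{q,\hat\gamma}-\rho^q)(\hat M_1-M_1)+(\mathcal D_{q,\hat\gamma}-\mathcal D_{q,\gamma})M_1 .$$
Equation (B.5) and Lemma A.1 give $\|Q_n\|=O^*(n^{-1/2})$.

Regard $\omega(u)$ as a function of $\zeta$ and the number $M_1(u)$. Near the truth, its partial derivatives are bounded by $Ce^{-c|u|^2}$, with $c$ free of $\varepsilon$. For small $\varepsilon$, it follows that
$$\int|\tilde\omega-\omega|\,e^{\varepsilon|u|^2}du=O^*(n^{-1/2}).$$
Replacing $\tilde\omega$ by $\omega$ in the numerator therefore costs $O^*(n^{-1})$.

By Lemma A.3(c), (B.6) and Lemma A.1(b), we have $\int\omega\,\partial^{\mathbf m}(\hat M_1-M_1)=O_P(n^{-1/2})$ for $|\mathbf m|\le3$. Together with $\hat\gamma-\gamma=O_P(n^{-1/2})$, this shows that the numerator is $O_P(n^{-1/2})$. The denominator converges to $EG(y)\ge c$.

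Hence $\hat\theta_q-\rho^q=O_P(n^{-1/2})$ uniformly. The cube root and square root are Hölder continuous with exponents $1/3$ and $1/2$, which gives the stated rates. ∎

### Proof of Theorem 4.2

*Identification.* By Lemma A.4, the law of the data determines $\zeta$ and each $M_j$. By uniqueness of Laplace transforms, it determines the image of $h_0(t)\,dt$ on $I_j$ under $t\mapsto\gamma t+\rho$. The support of this measure gives $\rho$, and its density gives $h_0$.

*Upper bound.* Let $p$ have degree at most $m_n$ and unit norm in $L^2(I_j)$. By (B.9) and the classical inequalities,
$$\sup_{t\in I_j}|p(t+\tilde a-a)-p(t)|\le Cm_n^3|\tilde a-a|\le Cm_n^{1-2s}\le Cm_n^{-s}.$$
Applying (B.8) to $p(\cdot-a)$ gives $|\int_{I_j}p(\tilde h-h_0)|\le Cm_n^{-s}$. This bounds the projection of $\tilde h-h_0$ on polynomials of degree at most $m_n$. The residual from that projection also has norm at most $Cm_n^{-s}$, because $\tilde h-h_0$ has bounded $s$th derivative.

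*Lower bound.* Fix $\zeta$, take $\rho=0$, and put $k=dk_n$. Divide $I_1$ into $2k+2$ equal cells. In cell $i$ place a rescaled copy $\chi_i$ of a fixed smooth bump, with height $ck^{-s}$.

Consider the polytope of vectors $\iota\in[-1,1]^{2k+2}$ for which $\psi=\sum_i\iota_i\chi_i$ is orthogonal to all polynomials of degree at most $k$. It is non-empty and is defined by $k+1$ linear equations. An extreme point therefore has at least $k+1$ coordinates equal to $\pm1$. For that point, $\|\psi\|_{L^2}\ge c'k^{-s}$, and $1+\psi\in\mathcal H_s$ when $c$ is small.

The baselines $1$ and $1+\psi$ give functions $M_1$ with the same Taylor polynomial of degree $k_n$. Lemma A.1(b), (A.1) and (A.2) give $d_H\le C/n$. The two-point testing bound completes the proof. ∎

### Proof of Proposition 4.1

Information cannot increase when $b$ is hidden, so suppose that $b$ is observed. Put $V_0=0$ and $\mathcal E(t)=e^{\gamma z(t)}$. At $\rho=0$, integration by parts gives
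$$\frac{\partial H_j}{\partial\rho}=\frac{e^{x^\top\beta}}{\gamma}\Big\{h_0(V_j)\mathcal E(V_j)-h_0(V_{j-1})\mathcal E(V_{j-1})-\int_{V_{j-1}}^{V_j}h_0'(t)\mathcal E(t)\,dt\Big\}.$$

Take $\Delta'$ with $\Delta<\Delta'<\min_j|I_j|/8$. Let $\chi_j^+$ and $\chi_j^-$ be smooth probability densities on $(v_j-2\Delta',v_j-\Delta')$ and $(v_{j-1}+\Delta',v_{j-1}+2\Delta')$ respectively. Both supports always lie in $(V_{j-1},V_j)$. Perturb the baseline in the direction
$$\gamma^{-1}\Big[-h_0'+\sum_j\{h_0(v_j)\chi_j^+-h_0(v_{j-1})\chi_j^-\}\Big].$$
The function $\mathcal E$ has Lipschitz constant at most $Ce^{C|b|}$. The resulting derivative of $H_j$ therefore differs from $\partial H_j/\partial\rho$ by at most $C\Delta'e^{C|b|}$.

The derivative of the log-likelihood with respect to $H_j$ is bounded by $1+1/H_j\le Ce^{C|b|}$. So the $\rho$-score lies within $C\Delta'$, in $L^2$, of a nuisance score. The efficient information is the squared distance from the $\rho$-score to the nuisance tangent space. Letting $\Delta'\downarrow\Delta$ proves the result. ∎
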